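\documentclass[10pt]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,norelsize]{algorithm2e}

\title[Learning Nondeterministic Translations]{Learning Nondeterministic Transducers and Synchronous Grammars with Translation Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\score}{\operatorname{score}}

\begin{document}

\begin{abstract}
We prove that every finite transducer, however nondeterministic or ambiguous, can be learned approximately in quasi-polynomial time from translation queries and from unaligned pairs drawn according to arbitrary weights on its transitions. The same holds for synchronous grammars of bounded fan-out. The learner returns a translator and a bi-language with precision and recall $1-\eps$. The proof rests on a general theorem: from examples of such a grammar one can build a generator that passes tests which are given only as black boxes and may depend on the generator. We also show that, under standard hardness assumptions, neither the queries nor the assumption on the examples can be dropped.
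\end{abstract}

\maketitle

\section{Introduction}

A transducer is a finite automaton whose transitions both read and write, so that it describes a relation between strings; see \cite{saka09} for background. Synchronous grammars \cite{aho69,wu97} extend the idea to translations that reorder nested phrases. In applications to speech and machine translation these devices are usually nondeterministic. A sentence has many translations, a sentence and its translation can be aligned in many ways, and the data show only the pairs. A basic problem of grammatical inference is to determine which of these devices can be learned, and from what information.

\subsection{Learning translations}

The known guarantees restrict the target. Subsequential functions can be identified from examples \cite{onci93} or from queries \cite{vila96}, and there are extensions to rational functions \cite{boir12}, deterministic two-tape automata \cite{yoko93} and probabilistic subsequential transducers \cite{akra12}. Clark \cite{clar11} learns a subclass of the inversion transduction grammars. For general weighted transducers, \cite{bail13} reduces learning from unaligned pairs to rank minimization and then relaxes that problem. Query algorithms for probabilistic grammars, such as \cite{fism23}, ask about trees rather than strings.

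Our starting point is the work of Beros and de la Higuera \cite{bero14}. They identify semi-deterministic transducers in polynomial time from positive data and \emph{translation queries}, which ask whether a given pair is a correct translation. Their transducers allow many translations of one input, but the input still determines the path, and the outputs of a transition must be pairwise incomparable in the prefix order.

\subsection{Towards unrestricted nondeterminism}

We keep the translation queries and remove these restrictions. Some assumption is needed in exchange, since nondeterministic automata are cryptographically hard to learn with membership queries when an adversary chooses the distribution \cite{angl95}. We make the assumption of statistical translation: the examples are generated by the transducer or grammar, under unknown nonnegative weights. Nothing is assumed about the weights, the alignments or the ambiguity.

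For a target with $n$ states or nonterminals and strings of length at most $\ell$ over $\Sigma$, Theorem \ref{main} gives a learner that runs in time
\[
(n\ell|\Sigma|/\eps)^{O(\log^2\ell)}.
\]
Its hypothesis makes no further queries. It translates a new sentence correctly with probability $1-\eps$, and it recognizes a set of translations with precision and recall $1-\eps$. To our knowledge, no subexponential guarantee of this kind has been published even for finite transducers. The result is approximate and quasi-polynomial, so it does not replace the exact theorem of \cite{bero14} on the semi-deterministic class.

Two lines of work are close to ours. Hanneke, Kalai, Kamath and Tzamos \cite{hann18} study positive examples combined with a validity oracle. They bound the number of queries, but their running time assumes an oracle for constrained likelihood maximization. Hidden Markov models can be learned in polynomial time from conditional samples \cite{kaka23,liu24}. Those queries reveal probabilities, and the algorithms require low rank between every prefix and the remaining suffix. For a transducer the place where a pair can be cut depends on a hidden alignment, and a translation query reveals no probability.

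We derive Theorem \ref{main} from Theorem \ref{critic}, which concerns arbitrary black-box tests. Like the Goldreich--Levin algorithm \cite{gold89}, it turns a black box that detects hidden structure into an explicit function that detects it. Several ingredients are borrowed. Derivations are balanced as in \cite{vali83}, a method applied to sampling from a known grammar in \cite{gore97}. Functions are fitted by the residual updates of weak regularity and multicalibration \cite{frie99,trev09,hebe18}. Generators are reweighted by distinguishers as in \cite{grov18}, and domination is enforced only against particular tests, as in the dense model theorem \cite{rein08}. The new step is Lemma \ref{key}. It replaces the unknown distribution of a constituent by an explicit signed measure whose norm does not grow with the height of the constituent.

\section{Notation}

\begin{itemize}
\item One finite alphabet $\Sigma$ serves for inputs and outputs. It includes a padding symbol $\#$, which grammars never produce. The empty string is $\lambda$.

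\item A \emph{scope} is a subset $S$ of $[m]=\{1,\dots,m\}$, and $X_S=\Sigma^S$. The set $X_\emptyset$ has one element. We write $\mathcal S_q$ for the family of unions of at most $q$ intervals of $[m]$. Thus $|\mathcal S_q|\le(m+1)^{2q}$.

\item A measure on $X_S$ is said to have scope $S$. For a signed measure $\nu$ and a function $\varphi$ with scalar, vector or matrix values, $\nu(\varphi)=\sum_z\nu(z)\varphi(z)$. For scalar $g$, the measure $g\nu$ is the pointwise product. Inequalities between measures are pointwise.

\item The product of measures with disjoint scopes is $\nu_1\otimes\nu_2$. The marginal of a distribution $P$ on $X_S$ is $P_S$.

\item $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. A function is \emph{$1$-bounded} if it takes values in the unit ball of a Euclidean space. The nearest-point map onto that ball is $\proj$.

\item A function is \emph{explicit} if the learner holds a circuit for it, made of arithmetic operations, comparisons and tables, that consults no oracle.
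\end{itemize}

\section{Bi-Languages and Grammars}

Following \cite{bero14}, a \emph{bi-language} is a function $f$ assigning to each string $x$ a set $f(x)$ of translations. We generate bi-languages by multiple context-free grammars \cite{seki91} in binary form.

\begin{Definition}
A \emph{grammar of fan-out $k\ge2$} has finitely many nonterminals. Each derives tuples of strings with a fixed number of entries, at most $k$, and the start symbol derives pairs. Each rule has a nonnegative weight and one of two forms:
\begin{enumerate}
\item $A\to t$, where $t$ is a tuple containing at most one letter in total;
\item $A\to c[B,C]$, where $c$ builds a tuple for $A$ by concatenating the entries of tuples for $B$ and $C$ in a fixed pattern, using every entry exactly once.
\end{enumerate}
The weight of a derivation is the product of the weights of its rules. The weight of a pair is the sum of the weights of its derivations. The grammar \emph{generates} the bi-language formed by the pairs of positive weight.
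\end{Definition}

\begin{Example}
Take a finite transducer and subdivide its transitions so that each reads or writes at most one letter. Give each state $p$ a nonterminal $A_p$, and give each label $(a,\lambda)$, $(\lambda,a)$ or $(\lambda,\lambda)$ a nonterminal deriving it. A transition from $p$ to $p'$ with label $T$ becomes $A_p\to c[T,A_{p'}]$, where $c$ concatenates entrywise. A final state has the rule $A_p\to(\lambda,\lambda)$. So every finite transducer is a grammar of fan-out $2$.

If $c$ may also exchange the order of the two outputs, we obtain the inversion transduction grammars. A synchronous context-free grammar can be put in our form with a fan-out that depends only on the number of nonterminals per rule.
\end{Example}

\begin{Definition}
Suppose the pairs with $|x|,|y|\le\ell$ have finite positive total weight. The \emph{$\ell$-source} of the grammar is the distribution on these pairs that is proportional to their weights.
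\end{Definition}

For a probabilistic transducer or grammar, this is its own distribution conditioned on the length bound. We put $m=2\ell+2$ and identify the pair $(x,y)$ with
\[
x\,\#^{\ell+1-|x|}\,y\,\#^{\ell+1-|y|}\in X_{[m]}.
\]
Members of $X_{[m]}$ that are not of this form are regarded as incorrect translation pairs.

\section{Balancing derivations}

The learner will use only the following property of sources.

\begin{Definition}
A distribution $P$ on $X_{[m]}$ is \emph{$(K,d,q)$-layered} if there are sets $\mathcal D_0,\dots,\mathcal D_d$, each of at most $K$ distributions with scopes in $\mathcal S_q$, such that
\begin{enumerate}
\item $P\in\mathcal D_d$, and the scopes in $\mathcal D_0$ have at most one element;
\item for $h\ge1$, each $D\in\mathcal D_h$ is a convex combination of products $D_1\otimes D_2$, where $D_1,D_2\in\mathcal D_{h-1}$ and their scopes partition the scope of $D$.
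\end{enumerate}
\end{Definition}

Different terms of one combination may use different partitions, and scopes may be empty. Scopes in $\mathcal D_h$ have at most $2^h$ elements.

\begin{Proposition}\label{layered}
The $\ell$-source of a grammar of fan-out $k$ with $n$ nonterminals is $(K,d,2k)$-layered, where $d=4\lceil\log_2m\rceil$, $K=4K_0^3$ and $K_0=(n+2)(m+1)^{2k}$.
\end{Proposition}

\begin{proof}
We first find a decomposition of unrestricted depth. Each vertex of a derivation has an \emph{item}, consisting of its nonterminal and the intervals of $[m]$ occupied by the entries of its tuple. The scope of the item is the union of these intervals. Consider an item $e$ with nonempty scope that occurs with positive probability. The derivations from its nonterminal whose entries have the prescribed lengths have finite total weight, since they can all be substituted into one context of positive weight. Normalizing their weights gives a distribution $D_e$ on the scope of $e$.

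Suppose this scope has at least two elements. In each such derivation, the lowest vertex containing all the letters has two children with nonempty scopes. Condition on their items $e_1,e_2$ and on the derivation outside their subtrees. The subtrees are then independent, with laws $D_{e_1}$ and $D_{e_2}$. Hence $D_e$ is a convex combination of products $D_{e_1}\otimes D_{e_2}$.

Add the point masses that fill a nonempty member of $\mathcal S_2$ with $\#$. These decompose by splitting off their last position. Add also $P$, which decomposes by conditioning on $|x|$ and $|y|$. We obtain a family of at most $K_0$ distributions, with nonempty scopes in $\mathcal S_k$. Every member on two or more positions is a convex combination of products of two members.

Fix one such combination for each member. Expanding a member $A$ repeatedly gives a random tree labelled by members. Write $S_A$ for the scope of $A$. If $B$ can occur in the tree, let $A/B$ be the law of the letters in $S_A\setminus S_B$, given that $B$ occurs. There are two ways to halve.

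If $t=|S_A|\ge2$, let $E$ be the lowest vertex with $|S_E|>t/2$, and let $F,F'$ be its children. Conditioning on these labels expresses $A$ as a convex combination of the distributions
\begin{equation}\label{full}
(A/E)\otimes(F\otimes F').
\end{equation}
Each of the three factors has at most $t/2$ positions.

If $t=|S_A\setminus S_B|\ge2$, let $E$ be the last vertex on the path from $A$ to $B$ with $|S_E\setminus S_B|>t/2$. Let $F$ be the next vertex and $F'$ its sibling. A triple with these size constraints is selected exactly when $E$ occurs, $E$ is expanded to $F$ and $F'$, and $B$ occurs in the tree of $F$. So $A/B$ is a convex combination of the distributions
\begin{equation}\label{gap}
(A/E)\otimes\big((F/B)\otimes F'\big).
\end{equation}
Here $A/E$ and $F/B$ have at most $t/2$ positions, and $F'$ has at most $t$.

Consider all $A$, all $A/B$, and the inner products in (\ref{full}) and (\ref{gap}). There are at most $4K_0^3$ of them, and their scopes lie in $\mathcal S_{2k}$. Give depth $0$ to those on at most one position. Give each of the others a depth one more than the largest depth in its binary decomposition. By induction on $j\ge1$, on at most $2^j$ positions a distribution $A$ has depth at most $4j-2$, and $A/B$ has depth at most $4j$. Let $\mathcal D_h$ consist of the distributions of depth at most $h$. One of smaller depth is the product of itself and the distribution with empty scope, so the definition is satisfied.
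\end{proof}

The examples do not say which members of $\mathcal D_h$ produced them. However, the members that matter are dominated by marginals of $P$, and the marginals can be sampled.

\begin{Lemma}\label{prune}
Let $P$ be $(K,d,q)$-layered and let $\Gamma\ge1$. There are sets $\mathcal C_0,\dots,\mathcal C_d$ of nonnegative measures of mass at most $1$ such that
\begin{enumerate}
\item if $D\in\mathcal C_h$ has scope $S$, then $S\in\mathcal S_q$, $|S|\le2^h$ and $D\le\Gamma P_S$;
\item for $h\ge1$, each member of $\mathcal C_h$ is a combination of products of two members of $\mathcal C_{h-1}$, with nonnegative coefficients of sum at most $1$;
\item some $P'\in\mathcal C_d$ satisfies $P'\le P$ and has mass at least $1-dK/\Gamma$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Generate a sample of $P$ by expanding it through the layers. Let $p$ be the probability that a given $D\in\mathcal D_h$ is used in layer $h$, and call $D$ \emph{rare} in that layer if $p<1/\Gamma$. If the scope $S$ of $D$ is nonempty, then $D$ is used at most once in the layer. Given that it is used, the letters in $S$ have law $D$. Thus $pD\le P_S$, which also holds for $S=\emptyset$.

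For each $D$ that is not rare, put into $\mathcal C_h$ the measure obtained by expanding $D$ and discarding all outcomes that use a rare member. This measure is at most $D$, so (1) and (2) hold. The expansion of $P$ uses a rare member with probability at most $dK/\Gamma$, which gives (3).
\end{proof}

\section{The learning models}

Let $P$ be an $\ell$-source, and let $f$ be a bi-language such that $y\in f(x)$ whenever $P(x,y)>0$. The main case is the bi-language generated by the grammar, but any larger one is allowed. The learner knows $\Sigma$, $\ell$, $\eps$ and a bound $n$ on the number of nonterminals. It may draw independent examples from $P$. It may also ask the \emph{translation query} $[x,y]_f$, which tells it whether $y\in f(x)$.

\begin{Definition}\label{accurate}
A \emph{hypothesis} consists of two programs that consult no oracle. The first decides membership in a bi-language $\hat f$ on strings of length at most $\ell$. The second is a randomized translator $\tau$. The hypothesis is \emph{$\eps$-accurate} if, for $(x,y)$ drawn from $P$,
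\[
\Pr[\tau(x)\notin f(x)]\le\eps,\qquad
\Pr[y\notin\hat f(x)]\le\eps,\qquad
\Ex\,\frac{|\hat f(x)\setminus f(x)|}{|\hat f(x)|}\le\eps,
\]
where $0/0=0$.
\end{Definition}

The last two conditions are recall and precision; compare \cite{cohe24}. Precision is relative to the size of $\hat f(x)$, so it remains meaningful when correct translations are exponentially rare. Write $f_\ell(x)$ for the members of $f(x)$ of length at most $\ell$.

\begin{Proposition}\label{exact}
Let $P$ be any distribution on correct pairs of strings of length at most $\ell$, and let the hypothesis be $\eps$-accurate.
\begin{enumerate}
\item If $P(y\mid x)\ge p$ for all $y\in f_\ell(x)$ and all $x$ of positive probability, then $\hat f(x)=f_\ell(x)$ with probability at least $1-3\eps/p$.
\item If each $P(\cdot\mid x)$ is uniform on $f_\ell(x)$, then $|\hat f(x)\mathbin{\triangle}f_\ell(x)|/|\hat f(x)\cup f_\ell(x)|$ has expectation at most $2\eps$.
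\end{enumerate}
\end{Proposition}

\begin{proof}
In (1), a missing translation causes a loss of recall of at least $p$ at $x$. Since $|f_\ell(x)|\le1/p$, a wrong translation causes a loss of precision of at least $p/2$. Apply Markov's inequality to both losses. In (2), the ratio is at most the sum of the two losses.
\end{proof}

Case (1) includes all functions, with $p=1$. Case (2) includes the semi-deterministic transducers with all weights equal to $1$.

We also use an auxiliary model, in which the feedback is an arbitrary test.

\begin{Definition}
\emph{Learning from a critic} proceeds in rounds. In each round the learner, which can draw examples from $P$, presents a distribution $Q$ on $X_{[m]}$. The critic replies with at most three \emph{tests} $\varphi:X_{[m]}\to[0,1]$. They may depend in any way on what has happened so far, and the learner can only evaluate them at points of its choice. The learner then begins a new round or stops. It stops \emph{with error $\eta$} if $|P(\varphi)-Q(\varphi)|\le\eta$ for each test of the last round.
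\end{Definition}

The description of $Q$ may not call the tests of earlier rounds. This is the main difficulty, since those tests will contain the translation oracle.

\section{What is not learnable}

Examples are clearly needed: a transducer for one secret pair cannot be found with subexponentially many queries. We show that the other two features of the model are needed as well. The first argument adapts the use of noisy parities in \cite{kear94}.

\begin{Proposition}\label{noqueries}
Suppose that sources of finite transducers can be learned to accuracy $1/50$, with probability $49/50$, in quasi-polynomial time without queries, by hypotheses that run in quasi-polynomial time. Then parities on $t$ bits can be learned from uniform examples with noise rate $1/10$ in quasi-polynomial time.
\end{Proposition}

\begin{proof}
For $s\in\{0,1\}^t$, consider a transducer that reads $t$ blocks $x_1,\dots,x_t\in\{0,1\}^t$. After block $i$ it writes $\langle s,x_i\rangle\bmod2$ with weight $9/10$, or the opposite bit with weight $1/10$. It rejects after more than $t/5$ wrong bits. It has $O(t^3)$ states, and its $t^2$-source is within total variation distance $e^{-t/50}$ of $t$ independent noisy examples. So the learner can be run on noisy examples.

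Given a uniform block, place it at a random position among $t-1$ other uniform blocks and apply the translator. This predicts its parity with error at most $1/5+1/50<1/4$. To find $s_j$, add the predictions for a uniform block and for the same block with bit $j$ flipped, and take a majority over independent trials.
\end{proof}

The best known time for this problem is $2^{O(t/\log t)}$ \cite{blum03}.

\begin{Proposition}
A learner for finite transducers that uses translation queries and is accurate for every distribution on correct pairs yields, with polynomial overhead, a predictor for nondeterministic finite automata that uses membership queries and is accurate for every distribution.
\end{Proposition}

\begin{proof}
Given an automaton, let $f(x)=\{0,1\}$ if it accepts $x$, and $f(x)=\{0\}$ otherwise. This bi-language has a transducer of linear size. A labelled example gives a pair with $y$ uniform in $f(x)$, and a membership query answers a translation query. Now apply Proposition \ref{exact}(1) with $p=1/2$.
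\end{proof}

Angluin and Kharitonov \cite{angl95} reduce the inversion of RSA, among other problems, to this prediction task in polynomial time.

\section{Reweighted products}

In this section we describe the distributions that the learner presents. Fix a $(K,d,q)$-layered distribution $P$ with $d,q\ge1$, and an integer
\begin{equation}\label{gamma}
\Gamma\ge\max\{1600,\ |\Sigma|,\ (m+1)^{2q},\ (4dK)^2\}.
\end{equation}
The other parameters are
\[
\delta_h=\Gamma^{h-d-1},\qquad\theta=\Gamma^{-2d-6},\qquad\kappa=\theta^5,\qquad N=\theta^{-3},\qquad\Lambda=1+2\ln(1/\theta).
\]
We will use $\sqrt\theta=\delta_0/\Gamma^2$ and $2\Gamma\Lambda\theta\le1$. Note that $\theta^{-O(d)}=\Gamma^{O(d^2)}$.

\subsection{Models}

A \emph{node} of height $h\in\{0,\dots,d\}$ is a pair $u=(S,h)$ with $S\in\mathcal S_q$ and $|S|\le2^h$. The \emph{root} is $([m],d)$. For $h\ge1$, a \emph{split} of $u$ is a pair $s=(u_1,u_2)$ of nodes of height $h-1$ whose scopes $S_1,S_2$ partition $S$. The first and second halves of $S$ always give a split. There are at most $\Gamma$ nodes of each height, and each has at most $\Gamma$ splits.

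\begin{Definition}
A \emph{weighting} assigns an explicit function $w_u:X_S\to[\theta,\theta^{-2}]$ to every node $u=(S,h)$. It defines distributions $\beta_u$ and $\sigma_u$ on $X_S$ by induction on the height. At height $0$, $\beta_u$ is uniform. Otherwise $\beta_u$ is the average, over the splits $s$ of $u$, of
\[
\rho_s=\sigma_{u_1}\otimes\sigma_{u_2}.
\]
In both cases we put
\[
Z_u=\beta_u(w_u),\qquad\sigma_u=w_u\beta_u/Z_u,\qquad\score(u)=P_S(\ln w_u)-Z_u.
\]
A \emph{model} is a weighting in which all scores are at least $-1$, together with numbers $\hat Z_u$ such that $|\ln(\hat Z_u/Z_u)|\le\kappa2^{-d-3}$. The \emph{distribution of the model} is $Q=\sigma_{\mathrm{root}}$.
\end{Definition}

The constant weight $1$ has score $-1$. Using $\hat Z_u$ in place of $Z_u$ throughout gives explicit functions $\hat\sigma_u$, $\hat\rho_s$ and $\hat Q$. For a split $s$ of $u$, define
\[
\pi_s=\theta^2\rho_s/\sigma_u,\qquad\hat\pi_s=\theta^2\hat\rho_s/\hat\sigma_u.
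\]
The \emph{ceiling} of $u$ is the set $H_u=\{w_u>\theta^{-2}/2\}$, on which we will not raise the weight. Let $\chi_u$ be the indicator of its complement.

\begin{Lemma}\label{basic}
Every model has the following properties.
\begin{enumerate}
\item $Z_u\le\Lambda$ and $|\hat Z_u-Z_u|\le\theta$.
\item At height $0$ the ceiling is empty. For every split $s$ of $u$, $\rho_s(H_u)\le\theta$.
\item $|\ln(\hat\sigma_u/\sigma_u)|\le\kappa/4$, $0\le\hat\pi_s\le1$ and $|\hat\pi_s-\pi_s|\le\kappa$.
\item $\theta^{2^{d+2}}\le\hat Q\le2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (1) follows from $-1\le\score(u)\le2\ln(1/\theta)-Z_u$. By Markov's inequality, $\beta_u(H_u)\le2\theta^2\Lambda\le\theta/\Gamma$. At height $0$ every point has $\beta_u$-mass at least $1/\Gamma$, and at other heights $\rho_s\le\Gamma\beta_u$. This proves (2).

Next, $\sigma_u\ge\theta\beta_u/\Lambda\ge2\theta^2\Gamma\beta_u$, so $\pi_s\le1/2$. By induction, the logarithmic error of $\hat\sigma_u$ and of $\hat\rho_s$ at height $h$ is at most $(2^{h+1}-1)\kappa2^{-d-3}\le\kappa/4$. This gives (3). The same lower bound on $\sigma_u$ shows by induction that every point has $\sigma_u$-mass at least $\theta^{2^{h+2}-2}$, which gives (4).
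\end{proof}

\subsection{Sampling from a model}

To sample from $\sigma_u$, draw $z$ from $\beta_u$ recursively, accept it with probability $\theta^2w_u(z)$, and repeat until acceptance. The acceptance probability is at least $\theta^3$, so the expected number of evaluations of weights is $\theta^{-O(d)}$.

A translator must also sample with some positions prescribed. For this we use divide-and-conquer resampling, as in \cite{lind17}.

\begin{Lemma}\label{conditional}
Given a model and any assignment $x$ to a set of positions, one can sample within total variation distance $2\theta$ of $Q(\cdot\mid x)$ using $\theta^{-O(d)}$ operations and evaluations of weights.
\end{Lemma}

\begin{proof}
For each node $u$ we generate a point $z$ that agrees with $x$, together with a number $W>0$, so that
\[
\Ex\big[W\,\one_{z=z_0}\big]=\hat\sigma_u(z_0)\ \text{ for all $z_0$ agreeing with $x$},\qquad\Ex W^2\le(1+\theta^2)(\Ex W)^2.
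\]
At height $0$ this is done directly, with $W$ constant. To \emph{pool} a list of pairs $(z_i,W_i)$ is to return the average of the $W_i$ and a point $z_i$ chosen with probability proportional to $W_i$. Pooling averages the quantities $\Ex[W_i\one_{z_i=z_0}]$.

At a positive height, make independent recursive calls for the two nodes of each split, join the two points and multiply the two numbers. Pool over the splits. By Minkowski's inequality the resulting number has $L^2$ norm at most twice its mean. Multiply it by $w_u(z)/\hat Z_u$. The first requirement now holds. Since $w_u$ varies by a factor of at most $\theta^{-3}$, the $L^2$ norm is at most $2\theta^{-3}$ times the mean. Pooling $4\theta^{-8}$ independent repetitions gives the second requirement. Each call makes at most $8\Gamma\theta^{-8}$ further calls.

At the root, the probability that $z$ lies in a given set differs from its probability under $\hat Q(\cdot\mid x)$ by at most $\Ex|1-W/\Ex W|\le\theta$. By Lemma \ref{basic}(3), passing from $\hat Q$ to $Q$ adds at most $\kappa$.
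\end{proof}

\section{Learning with translation queries}

We first learn from a critic. We then construct a critic from translation queries and obtain Theorem \ref{main}.

\subsection{Algorithms}

Every expectation below is estimated from fresh samples. Lemmas \ref{correct}, \ref{passes} and \ref{key} assume that the run is \emph{good}: all estimates meet their stated tolerances, and condition (\ref{gram}) below holds at every recursive call. The probability of a good run is bounded in Theorem \ref{critic}.

\subsubsection{Correcting a weight}

\begin{Definition}
A \emph{witness} at $u=(S,h)$ is an explicit function $E:X_S\to[0,1]$ that vanishes on $H_u$ and satisfies $P_S(E)\ge\sigma_u(E)+10\theta$.
\end{Definition}

\begin{algorithm}[H]
\caption{Correcting a weight (CORRECT)}
\KwData{A node $u$; a witness $E$ at $u$.}
\KwResult{A new weighting.}
\eIf{$\hat Z_u\le1+5\theta$}{
 $w_u\leftarrow w_u(1+\theta E)$\;
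}{
 $w_u\leftarrow\max\{\theta,(1-\theta)w_u\}$\;
}
set $w_v\leftarrow1$ for every node $v$ of greater height than $u$\;
abandon all pending calls and begin a new round\;
\end{algorithm}

\begin{Lemma}\label{correct}
A correction at $u$ raises $\score(u)$ by at least $2\theta^2$ and keeps all scores at least $-1$. Starting from the weights $1$, fewer than $\theta^{-3(d+1)}$ corrections can occur.
\end{Lemma}

\begin{proof}
The new weight lies in $[\theta,\theta^{-2}]$ because $E$ vanishes on the ceiling. In the first branch $Z_u\le1+6\theta$, and the score rises by
\[
P_S(\ln(1+\theta E))-\theta Z_u\sigma_u(E)\ge\theta\big(P_S(E)-\sigma_u(E)-6\theta\big)-\theta^2/2\ge2\theta^2.
\]
In the second branch $Z_u\ge1+4\theta$. The logarithm of the weight falls by at most $\theta+\theta^2$, and the weight falls by at least $\theta w_u-\theta^2$. So the score rises by at least $\theta(Z_u-1-2\theta)\ge2\theta^2$. Nodes of greater height receive score $-1$, and all other scores are unchanged.

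Let $c_h$ count the corrections at height $h$ since the last correction at a smaller height. During this period the distributions $\beta_v$ of height $h$ are fixed. Scores lie in $[-1,\Lambda-1]$, so $c_h\le\Gamma\Lambda/\theta^2<\theta^{-3}$. Each correction increases $(c_0,\dots,c_d)$ in the lexicographic order, and the bound follows.
\end{proof}

\subsubsection{Replacing a black box by a circuit}

A test that separates $P$ from $Q$ cannot serve as a witness, because it is not explicit. The next algorithm replaces a black box $\varphi$ by an explicit function $\psi$. The two need not be close pointwise. They will have nearly the same mean under each unknown measure of Lemma \ref{prune}.

The algorithm looks for structure in the residual across every split. To pass the residual to one side of a split, it fills the other side with samples and collects the values in a vector. One side is filled from the examples and the other from the model.

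\begin{algorithm}[H]
\caption{Replacing a black box (FIT)}
\KwData{A node $u=(S,h)$; a $1$-bounded black box $\varphi$ on $X_S$.}
\KwResult{An explicit $1$-bounded function $\psi$, unless a correction ends the round.}
\eIf{$h=0$}{
 $\psi\leftarrow$ the table of values of $\varphi$\;
}{
 $\psi\leftarrow0$\;
 \Repeat{no update was made in this pass}{
  $r\leftarrow\varphi-\psi$ and $\xi\leftarrow\frac13(r,\one_{H_u})$\;
  \For{each split $s=(u_1,u_2)$ of $u$}{
   draw $z_1,\dots,z_N$ from $P_{S_2}$ and $z'_1,\dots,z'_N$ from $\sigma_{u_1}$\;
   $\varphi_1\leftarrow N^{-1/2}\big(\xi(\cdot,z_i)\big)_{i\le N}$ and $\varphi_2\leftarrow N^{-1/2}\big(\xi(z'_i,\cdot)\big)_{i\le N}$\;
   $\psi_1\leftarrow\mathrm{FIT}(u_1,\varphi_1)$ and $\psi_2\leftarrow\mathrm{FIT}(u_2,\varphi_2)$\;
   $F_s\leftarrow\hat\pi_s\cdot(\psi_1\otimes\psi_2)$\;
  }
  \For{each $F$ among the constant $1$, $\psi$ and the functions $F_s$}{
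   estimate $T_F=\sigma_u(rF^{\top})$ by $\hat T_F$, with $\|\hat T_F-T_F\|\le\kappa$\;
  }
  \If{$\|\hat T_F\|\ge3\kappa$ for some $F$}{
   update $\psi\leftarrow\proj(\psi+\hat T_FF)$ for one such $F$\;
  }
 }
}
estimate $M=(P_S-\sigma_u)(\chi_u\psi\psi^{\top})$ by a symmetric $\hat M$, with $\|\hat M-M\|\le\theta$\;
\If{$v^{\top}\hat Mv>11\theta$ for some unit vector $v$}{
 $\mathrm{CORRECT}(u,\chi_u\langle v,\psi\rangle^2)$\;
}
\Return{$\psi$}\;
\end{algorithm}

Here $\psi_1\otimes\psi_2$ maps $(x_1,x_2)$ to the tensor product of the vectors $\psi_1(x_1)$ and $\psi_2(x_2)$. Since $\|r\|\le2$, the functions $\xi$, $\varphi_1$, $\varphi_2$ and $F_s$ are $1$-bounded. The black box enters $\psi$ only through tables and the constant matrices $\hat T_F$, so $\psi$ is explicit. The function passed to CORRECT is therefore a witness.

The samples $z_i$ and $z_i'$ are required to satisfy
\begin{equation}\label{gram}
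\begin{aligned}
\big|\langle\varphi_1(x),\varphi_1(x')\rangle-\Ex_{z\sim P_{S_2}}\langle\xi(x,z),\xi(x',z)\rangle\big|&\le\theta\quad\text{for all }x,x'\in X_{S_1},\\
\big|\langle\varphi_2(x),\varphi_2(x')\rangle-\Ex_{z\sim\sigma_{u_1}}\langle\xi(z,x),\xi(z,x')\rangle\big|&\le\theta\quad\text{for all }x,x'\in X_{S_2}.
\end{aligned}
\end{equation}

\begin{Lemma}\label{passes}
The main loop of FIT makes at most $\kappa^{-2}$ passes. When it exits, $\|T_F\|\le4\kappa$ for every $F$ of the last pass.
\end{Lemma}

\begin{proof}
Since $\varphi$ is $1$-bounded, projection does not increase the distance to $\varphi$. An update using $\hat T=\hat T_F$ therefore lowers $\sigma_u(\|\varphi-\psi\|^2)$ by at least
\[
2\langle\hat T,T_F\rangle-\|\hat T\|^2\ge\|\hat T\|^2-2\kappa\|\hat T\|\ge3\kappa^2.
\]
This quantity is initially at most $1$. The second assertion is the exit condition.
\end{proof}

We come to the central lemma. Its second part represents an unknown measure $D$, as far as $\varphi$ can tell, by a signed measure $g\sigma_u$ with $\sigma_u(g^2)\le\Gamma$. Taking products would square this bound at each height and make it exponential at the root. The last check in FIT brings it back to $\Gamma$ every time.

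\begin{Lemma}\label{key}
Suppose that $\mathrm{FIT}(u,\varphi)$ returns $\psi$, where $u=(S,h)$. For every $D\in\mathcal C_h$ with scope $S$,
\begin{enumerate}
\item $\|D(\varphi-\psi)\|+D(H_u)\le\delta_h/2$;
\item there is a vector $a$ such that $g=\langle a,\psi\rangle$ satisfies
\[
\|a\|\le1/\theta,\qquad\sigma_u(g^2)\le\Gamma,\qquad\|D(\varphi)-\sigma_u(g\varphi)\|\le\delta_h.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Since the call returned, no correction took place during it, and the model was fixed throughout. Write $r=\varphi-\psi$. We argue by induction on $h$, proving (1) and then (2).

At height $0$ we have $r=0$ and $H_u=\emptyset$, so (1) holds. Let $h\ge1$. By Lemma \ref{prune}(2), it suffices to prove the bound in (1) for a product $D_1\otimes D_2$ of members of $\mathcal C_{h-1}$. Their scopes determine a split $s=(u_1,u_2)$. Consider the two calls made for $s$ in the last pass, which used the final residual $r$. Part (2) of the induction hypothesis gives $g_i=\langle a_i,\psi_i\rangle$ for $i=1,2$. Put
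\[
\nu_i=D_i-g_i\sigma_{u_i},\qquad\delta=\delta_{h-1}.
\]
Then $\|\nu_i(\varphi_i)\|\le\delta$ and $\sum_x|\nu_i(x)|\le1+\sqrt\Gamma\le2\sqrt\Gamma$. Summing the first line of (\ref{gram}) against $\nu_1(x)\nu_1(x')$ gives
\[
\Ex_{z\sim P_{S_2}}\|\nu_1(\xi(\cdot,z))\|^2\le\delta^2+4\Gamma\theta\le2\delta^2.
\]
In the same way, $\Ex_{z\sim\sigma_{u_1}}\|\nu_2(\xi(z,\cdot))\|^2\le2\delta^2$. Now
\[
D_1\otimes D_2-g_1g_2\rho_s=\nu_1\otimes D_2+(g_1\sigma_{u_1})\otimes\nu_2.
\]
Apply both sides to $\xi$ and use the Cauchy--Schwarz inequality. The first term on the right has norm at most $\sqrt{2\Gamma}\,\delta$, because $D_2\le\Gamma P_{S_2}$ and $D_2$ has mass at most $1$. The second has the same bound, because $\sigma_{u_1}(g_1^2)\le\Gamma$. Their sum is at most $3\sqrt\Gamma\,\delta$. Reading off the two parts of $\xi$, we get
\begin{equation}\label{swap}
\|(D_1\otimes D_2)(r)\|+(D_1\otimes D_2)(H_u)\le18\sqrt\Gamma\,\delta+\|\rho_s(g_1g_2r)\|+|\rho_s(g_1g_2\one_{H_u})|.
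\end{equation}
The last term is at most $\Gamma\sqrt\theta$, by the Cauchy--Schwarz inequality and Lemma \ref{basic}(2). For the other, we have
\[
\rho_s(g_1g_2r)=\theta^{-2}\,\sigma_u\big(\pi_s\,r\,(\psi_1\otimes\psi_2)^{\top}\big)\,(a_1\otimes a_2).
\]
The matrix here is within $2\kappa$ of $T_{F_s}$, so its norm is at most $6\kappa$ by Lemma \ref{passes}. Hence $\|\rho_s(g_1g_2r)\|\le6\kappa\theta^{-4}=6\theta$. Since $\Gamma\sqrt\theta+6\theta\le\delta_0$, the right side of (\ref{swap}) is at most $(18\sqrt\Gamma+1)\delta\le\Gamma\delta/2=\delta_h/2$. This proves (1).

For (2), at any height, put
\[
C=\sigma_u(\psi\psi^{\top}),\qquad G=C+12\theta I,\qquad b=D(\chi_u\psi),\qquad a=G^{-1}b.
\]
The last check in FIT was passed, so $v^{\top}Mv\le12\theta\|v\|^2$ for all $v$. Using $D\le\Gamma P_S$, we obtain
\[
\langle v,b\rangle^2\le D(\chi_u\langle v,\psi\rangle^2)\le\Gamma P_S(\chi_u\langle v,\psi\rangle^2)\le\Gamma\,v^{\top}Gv.
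\]
For $v=a$ the left side is $(a^{\top}Ga)^2$, and so $a^{\top}Ga\le\Gamma$. It follows that $\sigma_u(g^2)=a^{\top}Ca\le\Gamma$ and $\|a\|^2\le\Gamma/(12\theta)\le\theta^{-2}$.

Finally, $\sigma_u(g\psi)=Ca=b-12\theta a$, and therefore
\[
D(\varphi)-\sigma_u(g\varphi)=D(r)+D(\one_{H_u}\psi)+12\theta a-\sigma_u(r\psi^{\top})a.
\]
By (1) the first two terms contribute at most $\delta_h/2$. The third has norm at most $\sqrt{12\theta\Gamma}$. The fourth vanishes at height $0$, and otherwise has norm at most $4\kappa/\theta$ by Lemma \ref{passes} with $F=\psi$. These last two bounds add up to less than $\delta_0/2$.
\end{proof}

\subsubsection{The learning algorithm}

At the root, the circuit returned by FIT either gives a witness or shows that the test is passed.

\begin{algorithm}[H]
\caption{Learning from a critic}\label{learn}
\KwData{Examples from $P$; the parameters $d,q,\Gamma$; a critic.}
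\KwResult{A model.}
set $w_u\leftarrow1$ for every node $u$\;
\For{each round}{
 estimate the numbers $\hat Z_u$ and present the model to the critic\;
 \For{each test $\varphi$ returned by the critic}{
  $\psi\leftarrow\mathrm{FIT}(\mathrm{root},\varphi)$\;
  \For{$E=\chi_{\mathrm{root}}(1+\psi)/2$ and $E=\chi_{\mathrm{root}}(1-\psi)/2$}{
   estimate $P(E)-Q(E)$ to within $\theta$\;
   \If{the estimate exceeds $11\theta$}{$\mathrm{CORRECT}(\mathrm{root},E)$\;}
  }
 }
 \Return{the model}\;
}
\end{algorithm}

The last line is reached only in a round without a correction.

\begin{Theorem}\label{critic}
Let $P$ be $(K,d,q)$-layered and let $\Gamma$ satisfy {\rm(\ref{gamma})}. Against any critic, with probability at least $1-1/\Gamma$, Algorithm \ref{learn} stops with error $\Gamma^{-1/2}$ after $\Gamma^{O(d^2)}$ steps. An example or an evaluation of a test counts as one step. The circuits of all models presented have size $\Gamma^{O(d^2)}$.
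\end{Theorem}

\begin{proof}
We bound the error, the number of calls, the failure probability and the time, in that order.

Consider a test $\varphi$ of the last round of a good run. Let $E_\pm=\chi_{\mathrm{root}}(1\pm\psi)/2$, and let $P'$ be the measure of Lemma \ref{prune}(3). Lemma \ref{key}(1) gives
\[
P'\big((1\pm\varphi)/2\big)\le P(E_\pm)+\delta_d/2.
\]
No correction was made, so $P(E_\pm)\le Q(E_\pm)+12\theta$. Lemma \ref{passes} with $F=1$ gives $Q(E_\pm)\le Q((1\pm\varphi)/2)+2\kappa$. Adding the mass of $P-P'$, and using $\delta_d=1/\Gamma$, we obtain
\[
(P-Q)\big((1\pm\varphi)/2\big)\le(dK+1)/\Gamma.
\]
Thus $|P(\varphi)-Q(\varphi)|\le4dK/\Gamma\le\Gamma^{-1/2}$.

As long as the run is good, there are at most $\theta^{-3(d+1)}$ rounds, and each call of FIT makes at most $2\Gamma\kappa^{-2}\le\theta^{-11}/3$ direct recursive calls. So there are at most $\theta^{-14(d+1)}$ calls in all. A recursive call multiplies the dimension of the values by at most $2N$. Hence all vectors and matrices have $\theta^{-O(d)}$ entries.

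The function $\xi$ is fixed before the samples in (\ref{gram}) are drawn. By Hoeffding's inequality, each line of (\ref{gram}) fails with probability at most $2|\Sigma|^{2m}e^{-1/(2\theta)}$. Since $m,|\Sigma|\le\Gamma$, the sum over all calls is below $1/(3\Gamma)$. Every other estimate is the mean of a function bounded by $\theta^{-2}$, and is needed to an entrywise accuracy of $\theta^{O(d)}$. For $Z_u$ we use here that $Z_u\ge\theta$. With $\theta^{-O(d)}$ samples for each estimate, these failures also have total probability below $1/(3\Gamma)$.

Keep all explicit functions in one shared circuit, and never delete a gate. Each of them is evaluated on a restriction of the same input. A table, an update, a correction or a new set of numbers $\hat Z_u$ therefore adds only $\theta^{-O(d)}$ gates, and the whole circuit has size $\theta^{-O(d)}$. Evaluating a black box at recursion depth $j$ takes $O(N^j)$ evaluations of the test and of this circuit. Drawing a sample from the model takes $\theta^{-O(d)}$ evaluations in expectation. The expected work until the run stops or ceases to be good is thus $\theta^{-O(d)}$. By Markov's inequality it exceeds $3\Gamma$ times this bound with probability at most $1/(3\Gamma)$.
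\end{proof}

We have counted arithmetic operations, but the bound also holds for bit operations. Round each new weight to a multiple of $\theta^4$, and round each updated $\psi$ towards zero with error at most $\kappa^2/4$ in norm. A correction still gains $\theta^2$ and an update still gains $2\kappa^2$, which is all that the counts require. The vector $v$ can be found, up to a scalar, by rational Gaussian elimination on $11\theta I-\hat M$. When the tests take rational values of $\theta^{-O(d)}$ bits, as ours will, all numbers then have $\theta^{-O(d)}$ bits.

\subsection{Learnability of transducers and synchronous grammars}

\begin{Theorem}\label{main}
Fix $k\ge2$. Let $P$ be the $\ell$-source of a grammar of fan-out $k$ with at most $n$ nonterminals, where $\ell\ge2$. Let $f$ be any bi-language containing the support of $P$, and let $0<\eps<1$. There is an algorithm which, from examples of $P$ and translation queries about $f$, outputs an $\eps$-accurate hypothesis with probability at least $1-\eps$. The algorithm and the two programs of the hypothesis run in time
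\[
(n\ell|\Sigma|/\eps)^{O(\log^2\ell)}.
\]
In particular, this holds for every finite transducer with nonnegative weights.
\end{Theorem}

\begin{proof}
Take $K$, $d$ and $q=2k$ from Proposition \ref{layered}. Let $\Gamma=\lceil nm|\Sigma|/\eps\rceil^c$, and put
\[
\eta=\Gamma^{-1/2},\qquad L=2^{d+2}\log_2(1/\theta)+3,\qquad\gamma=\eps/(4L).
\]
Since $L=O(m^4\log m\log\Gamma)$, a large enough constant $c$, depending only on $k$, ensures both (\ref{gamma}) and $\eta\le\eps\gamma/12$. We run Algorithm \ref{learn} against the following critic.

Suppose a model with distribution $Q$ is presented. Write members of $X_{[m]}$ as $(x,y)$ with $x,y\in\Sigma^{\ell+1}$. For each $x$, divide the strings $y$ into \emph{bands} according to the value of $\lfloor\log_2\hat Q(x,y)\rfloor$. By Lemma \ref{basic} there are at most $L$ bands, and on each band $Q(\cdot\mid x)$ varies by a factor of at most $3$.

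Draw and store $N$ independent random seeds for the sampler of Lemma \ref{conditional}. They determine, for every $x$, a list $y_1(x),\dots,y_N(x)$. We may assume that, for every $x$, the frequency in this list of each band and of the set $f(x)$ is within $3\theta\le\eta$ of its probability under $Q(\cdot\mid x)$. Indeed, by Hoeffding's inequality this fails in a given round with probability at most $2(L+1)|\Sigma|^me^{-2/\theta}$. The sum over all rounds is below $1/\Gamma$.

Let $\tau(x)$ be a uniformly chosen member of the list. Let $\hat f(x)$ be the union of the bands whose frequency in the list is at least $2\gamma$. Neither program uses an oracle. The critic returns the three tests
\[
\varphi_1(x,y)=\one_{y\notin\hat f(x)},\qquad
\varphi_2(x,y)=\one_{y\notin f(x)},\qquad
\varphi_3(x,y)=\frac1N\,\big|\{i:y_i(x)\notin f(x)\}\big|.
\]
Each can be evaluated in time $\Gamma^{O(d^2)}$ with at most $N$ translation queries. By Theorem \ref{critic}, with total probability at least $1-2/\Gamma\ge1-\eps$, we reach in time $\Gamma^{O(d^2)}$ a round with accurate frequencies in which $|P(\varphi_i)-Q(\varphi_i)|\le\eta$ for all three tests. We output the hypothesis of that round and verify the conditions of Definition \ref{accurate}.

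First consider the translator. Let $e(x)$ be the probability under $Q(\cdot\mid x)$ of an incorrect translation, so that $|\varphi_3(x,y)-e(x)|\le\eta$. All examples are correct, so $P(\varphi_2)=0$ and $Q(\varphi_2)\le\eta$. Since $Q(e)=Q(\varphi_2)$, we have $Q(\varphi_3)\le2\eta$. Consequently
\[
\Pr[\tau(x)\notin f(x)]=P(\varphi_3)\le3\eta\le\eps,\qquad P(e)\le4\eta.
\]

Next consider recall. A band omitted from $\hat f(x)$ has probability at most $3\gamma$ under $Q(\cdot\mid x)$. Hence $Q(\varphi_1)\le3\gamma L=3\eps/4$, and $P(\varphi_1)\le3\eps/4+\eta\le\eps$.

Finally consider precision. A band $Y$ contained in $\hat f(x)$ has probability at least $\gamma$, so each of its members has probability at least $\gamma/(3|Y|)$. It therefore contains at most $3|Y|e(x)/\gamma$ incorrect translations. Summing over the bands,
\[
\Ex\,\frac{|\hat f(x)\setminus f(x)|}{|\hat f(x)|}\le\frac{3P(e)}{\gamma}\le\frac{12\eta}{\gamma}\le\eps.
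\]
Deleting the wrongly padded strings from $\hat f(x)$ preserves recall and can only improve precision. Since $d=O(\log\ell)$, the running times are as stated.
\end{proof}

\section{Related Results}

We record two further consequences. The first concerns classification, and the second a different oracle.

\subsection{Separating context-free sources}

\begin{Corollary}
Let $P_0$ and $P_1$ be the distributions of two probabilistic context-free grammars of size at most $n$, conditioned on length at most $\ell$. Let $A$ be any language that contains the support of $P_1$ and is disjoint from that of $P_0$. From labelled examples of a mixture of $P_0$ and $P_1$, and membership queries about $A$, one can learn a classifier with error $\eps$ on the mixture, with the time and success probability of Theorem \ref{main}.
\end{Corollary}

\begin{proof}
Binarize both grammars and let a new start symbol attach the label as the output. With suitable weights on its two rules, the labelled examples form a source of fan-out $2$. Let $f(x)=\{\one_{x\in A}\}$ and use the translator as the classifier.
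\end{proof}

\subsection{Probability queries}

Translation queries need not reveal anything about the weights, since $f$ may accept every pair. If the oracle reports probabilities, the same algorithm recovers the distribution.

\begin{Corollary}
Let $P$ be as in Theorem \ref{main}, and suppose we can evaluate a function $\tilde P$ with $e^{-\eps}P\le\tilde P\le e^{\eps}P$. From examples and these evaluations, one can find a model within total variation distance $O(\eps)$ of $P$, with the time and success probability of Theorem \ref{main}.
\end{Corollary}

\begin{proof}
Take $\Gamma\ge\eps^{-2}$ and let the critic return the indicator $\varphi$ of $\{\tilde P>\hat Q\}$. Wherever $\varphi$ differs from the indicator of $\{P>Q\}$, we have $|P-Q|\le(e^{2\eps}-1)Q$. So the total variation distance is at most $P(\varphi)-Q(\varphi)+e^{2\eps}-1$, which is $O(\eps)$ when Algorithm \ref{learn} stops.
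\end{proof}

\section{Conclusion}

When the examples come from the target itself, translation queries suffice to learn every finite transducer, and every synchronous grammar of bounded fan-out, in quasi-polynomial time. No canonical form is needed, and the learner never has to recover an alignment. Beros and de la Higuera \cite{bero14} suggested that statistics might take the place of queries for probabilistic transducers. Proposition \ref{noqueries} shows that for the unrestricted class this would require a breakthrough on noisy parities.

Two questions remain open. We do not know whether the time can be made polynomial: our algorithm loses a factor at each of the logarithmically many layers, both in accuracy and in the cost of sampling. We also do not know whether the hypothesis, which is a circuit here, can be a transducer or a grammar.

\end{document}
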